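# Task Allocation in Multi-Head Softmax Attention: A Short Proof of Emergence and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sheen, Wang and Yang (2024) analyzed gradient flow for multi-head softmax attention on in-context multi-task linear regression. They showed that each task is captured by one head, that its loss drops abruptly at an explicit time, and that the weights then settle near explicit values. We give a short, self-contained proof of this theorem. After projection on the query, the loss is an exact expression in the empirical moment generating function of a Gaussian sample of fixed dimension. The delta method and a sign symmetry then give every estimate needed on the gradient, and two continuity arguments give the dynamics. The proof also removes the upper limit on the training time and sharpens the final error.

## 1 Introduction

Transformers (Vaswani et al., 2017) can solve a new problem from examples placed in their prompt (Brown et al., 2020). This ability is called in-context learning (ICL), and linear regression is its standard test case (Garg et al., 2022).

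Chen et al. (2024) described how training produces this ability in a layer with several softmax heads, when the dimension $d$ is comparable to the context length $L$. Their main theorem, Theorem 3.3, has a long proof. The gradient is expanded by third-order Stein identities, and the resulting softmax moments are sorted by a calculus of weighted graphs. The trajectory is then followed through a five-step warm-up and a growth stage. We ask:

**(a)** Can the gradient be controlled without expanding softmax moments?

**(b)** Can the competition between heads be settled by a single inequality?

**(c)** Does the allocation of tasks last forever?

The answer to each question is yes.

**Main Contributions.**

1. We derive an exact formula for the loss and approximate it, with three derivatives, to order $1/L$ (Lemmas 3.3 and 3.4).
2. We replace the five warm-up steps by one lower bound on the ratio of two output weights (Lemma D.1).
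3. We obtain the theorem for all times, with final relative error $O(1/L+d\omega_0^2)$, where $\omega_0$ is the initial attention weight (Theorem 3.6).

Beyond elementary analysis and probability, the proof uses only the Marcinkiewicz–Zygmund inequality.

### 1.1 Our Approach: Projecting on the Query

Within the coordinates of one task, attention sees only the component of a token along the query. The other components are independent of the attention probabilities, so they act exactly like label noise. With $I$ tasks, what remains is a sample of $L$ Gaussian points in $\mathbb R^I$, and the loss is a smooth function of sample averages.

Since the flow starts close to the origin, additive error bounds do not suffice. Sign symmetries force the errors to vanish there to the required order.

**Theorem 1.1 (informal).** *From a small symmetric initialization, the head that initially leads on a task keeps its lead forever. The loss of that task stays flat until an explicit time and then drops. From then on, the leading head stays close to an explicit limit.*

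**Organization of the paper.** Section 2 gives the setting, and Section 3 presents the reduced dynamics and the theorem. All proofs are in the appendices.

### 1.2 Related Work

The closest work is Chen et al. (2024). The theorem, the limiting equations and the three-phase picture are theirs. We also keep two of their devices: comparing heads through logarithmic ratios, and tracking the quantity $\pi$ of Appendix D.2. They split a Gaussian token along the attention direction in their optimality analysis; we apply such a splitting to the whole loss. None of their lemmas is assumed here.

Earlier convergence results concern one head, with linear attention (Zhang et al., 2024) or orthogonal features (Huang et al., 2023). He et al. (2025) study an approximate multi-head loss obtained by replacing the softmax denominator with a deterministic value. Lemma 3.4 is a related approximation that includes derivatives.

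Softmax attention on an infinite Gaussian prompt is linear (Castin et al., 2025). Boursier and Boyer (2026) use this fact for a compact convergence proof with one head, fixed $d$ and $L\to\infty$. The variance term that drives the competition studied here vanishes in that limit. Head specialization in other data models is studied by Sagitova et al. (2026) and Yüksel et al. (2026).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\odot$ for the entrywise product. The indices $i,j$ denote tasks, $h,k$ denote heads, and $l$ denotes tokens.

### 2.1 The Attention Model

The context is $Z=[X;Y]\in\mathbb R^{(d+I)\times L}$, with columns $[x_l;y_l]$, and the query token is $z_q=[q;0]$. Head $h\in[H]$ has weights $K^h,Q^h,V^h\in\mathbb R^{d_e\times(d+I)}$ and $O^h\in\mathbb R^{I\times d_e}$. The output is

$$\hat y_q=\sum_hO^hV^hZp^h,\qquad p^h=\operatorname{softmax}\big(Z^\top K^{h\top}Q^hz_q/\sqrt{d_e}\big).$$

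Subscripts $X$ and $Y$ select the first $d$ and the last $I$ columns of a weight matrix. Each head enters the output only through

$$W_X=K_X^\top Q_X/\sqrt{d_e},\quad W_Y=K_Y^\top Q_X/\sqrt{d_e},\quad U_X=OV_X,\quad U_Y=OV_Y.$$

### 2.2 Multi-Task Linear Regression in Context

**Assumption 2.1 (Data).** The vectors $x_l,q\sim\mathcal N(0,\mathrm{Id})$, the noises $\xi_l\sim\mathcal N(0,\sigma^2\mathrm{Id})$ and the coefficient vector $g=(g_1,\dots,g_I)$ are independent. For fixed orthogonal matrices $\Phi,\Psi$,

$$y_l=G^\top x_l+\xi_l,\qquad y_q=G^\top q,\qquad G=d^{-1/2}\Phi\operatorname{diag}(g_1,\dots,g_I)\Psi^\top .$$

Each $g_i\in\mathbb R^{d_i}$ is centered with covariance $\lambda_i\mathrm{Id}$, and $\sum_id_i=d$. The third moments of $g$ vanish and its fourth moments are finite.

**Assumption 2.2 (Scale).** The number of heads $H\ge I$ is fixed. The numbers $d/L$, $d_i/d$ and $\lambda_i$ lie between positive constants, and $\sigma^2$ is bounded. The width $d_e\ge d$ is arbitrary.

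Put $\phi_i=1+\sigma^2d/(\lambda_id_i)$ and $\kappa_i=d_i\phi_i/L$. Both are of order one.

**Gradient Flow.** The loss of task $i$ is $\mathcal L_i=\mathbb E[(\Psi^\top(\hat y_q-y_q))_i^2]$, and $\mathcal L=\frac12\sum_i\mathcal L_i$. All weights $\Theta=\{K^h,Q^h,V^h,O^h\}_h$ follow $\partial_t\Theta=-\frac d2\nabla\mathcal L$. The factor $d/2$ gives the rescaled time in which Chen et al. write their spectral equations and their theorem.

## 3 Dynamics of Gradient Flow: Allocation, Emergence, and Convergence

### 3.1 Decomposable Weights

**Definition 3.1.** The weights are *symmetric and decomposable* if every head has $K_X=Q_X$, $V_Y=O^\top$, $W_Y=0$, $U_X=0$, and

$$W_X^h=\Phi\operatorname{diag}(\omega_1^h\mathrm{Id}_{d_1},\dots,\omega_I^h\mathrm{Id}_{d_I})\Phi^\top,\qquad U_Y^h=\Psi\operatorname{diag}(\mu_1^h,\dots,\mu_I^h)\Psi^\top$$

with $\omega_i^h,\mu_i^h>0$.

The initialization of Chen et al. has this form. As in their dynamics, $\omega$ denotes an eigenvalue of $W_X$.

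**Lemma 3.2.** *Gradient flow preserves symmetric decomposable weights, and*

$$\partial_t\log\omega_i^h=-\frac{d}{d_i\sqrt{d_e}}\frac{\partial\mathcal L}{\partial\omega_i^h},\qquad \partial_t\log\mu_i^h=-d\,\frac{\partial\mathcal L}{\partial\mu_i^h}.\tag{3.1}$$

We normalize the eigenvalues by

$$a_i^h=\sqrt{d_i}\,\omega_i^h,\qquad m_i^h=\mu_i^h/\sqrt{d_i},\qquad \mathbf a^h=(a_1^h,\dots,a_I^h).$$

Let $z_1,\dots,z_L$ be standard Gaussian vectors in $\mathbb R^I$, and let $\rho_i\ge0$ satisfy $d_i\rho_i^2\sim\chi^2_{d_i}$, all independently. For $u,v\in\mathbb R^I$ define

$$p(u)=\operatorname{softmax}\big((\langle\rho\odot u,z_l\rangle)_{l\le L}\big),\qquad \psi_i(u)=\sum_lp_l(u)z_{li},$$

$$b_i(u)=\mathbb E[\rho_i\psi_i(u)],\qquad \Gamma_i(u,v)=\mathbb E[\psi_i(u)\psi_i(v)]+(\kappa_iL-1)\,\mathbb E\langle p(u),p(v)\rangle .$$

**Lemma 3.3 (Exact loss).** *For symmetric decomposable weights,*

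$$\mathcal L_i=\frac{\lambda_id_i}{d}\Big(1-2\sum_hm_i^hb_i(\mathbf a^h)+\sum_{h,k}m_i^hm_i^k\,\Gamma_i(\mathbf a^h,\mathbf a^k)\Big).\tag{3.2}$$

**Lemma 3.4 (Approximation).** *For large $L$ and $u,v\in[-2,2]^I$, the functions*

$$b_i(u)-u_i\qquad\text{and}\qquad\Gamma_i(u,v)-u_iv_i-\kappa_ie^{\langle u,v\rangle},$$

*and their derivatives up to order three, are uniformly $O(1/L)$.*

### 3.2 Analysis of the Dynamics

Let $\varepsilon=d_e^{-1/2}$ and $w_{ij}=\lambda_jd_j/(\lambda_id_i)$. For the variables of task $i$, a prime denotes the derivative in the time $s=\lambda_i\sqrt{d_i}\,t$. Define

$$R_i(u)=b_i(u)-\sum_km_i^k\,\Gamma_i(u,\mathbf a^k).$$

Substituting (3.2) into (3.1) gives the exact equations

$$(\log m_i^h)'=R_i(\mathbf a^h),\qquad (\log a_i^h)'=\varepsilon\sum_jw_{ij}\,m_j^h\,\partial_iR_j(\mathbf a^h),\tag{3.3}$$

where $\partial_i=\partial/\partial u_i$.

**Assumption 3.5 (Initialization).** The initial weights are symmetric and decomposable, and every $\omega_i^h(0)$ equals $\omega_0$. There are distinct heads $h_1^\star,\dots,h_I^\star$ and a constant $c_1\in(0,1)$ such that $\mu_i^h(0)\le(1-c_1)\mu_i^\star(0)$ for $h\ne h_i^\star$. Here a star stands for the head $h_i^\star$. For every $i$, the numbers

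$$\frac1L,\qquad d\omega_0^2,\qquad\frac{d^2\omega_0^3}{\mu_i^\star(0)},\qquad\frac{\mu_i^\star(0)}{d\omega_0},\qquad\frac1{\sqrt{d_e}}\log\frac{d\omega_0}{\mu_i^\star(0)}\tag{3.4}$$

are at most a small parameter $\iota$.

We call $h_i^\star$ the *winner* of task $i$ and the other heads its *losers*. The following outline, with $a=a_i^\star$ and $m=m_i^\star$, is made rigorous in Appendix D.

**Phase I: Warm-up.** Near the origin, $(\log m_i^h)'\approx a_i^h-\kappa_i\sum_km_i^k$ and $(\log a_i^h)'\approx\varepsilon m_i^h$. A lead in $m$ creates a lead in $a$, which enlarges the lead in $m$. The losers become exponentially small before $a$ has doubled.

**Phase II: Emergence.** The fast variable $m$ now follows $a/D(a)$, and $(1/a)'\approx-\varepsilon f(a)$, where

$$D(a)=a^2+\kappa_ie^{a^2},\qquad f(a)=\frac{\kappa_ie^{a^2}(1-a^2)}{D(a)^2}.\tag{3.5}$$

Since $f(0)=1/\kappa_i$, the large number $1/a$ decreases at almost constant speed. It reaches order one at $s\approx\kappa_i/(\varepsilon a(0))$.

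**Phase III: Convergence.** The pair $(a,m)$ approaches $(1,1/D(1))$, since $1$ is the stable zero of $f$.

**Theorem 3.6.** *Fix $\alpha\in(0,1)$, and put*

$$T_{0,i}=\frac{\sqrt{d_e}\,\phi_i}{\lambda_iL\omega_0},\qquad \zeta=\frac1L+d\omega_0^2,\qquad \mathcal L_i^\star=\frac{\lambda_id_i}{d}\cdot\frac{ed_i\phi_i/L}{1+ed_i\phi_i/L}.$$

*There are constants $\iota_0,c,C>0$, depending only on $\alpha$, $c_1$ and the constants in Assumption 2.2, with the following property. Under Assumptions 2.1, 2.2 and 3.5 with $\iota\le\iota_0$, for every task $i$ and every $h\neq h_i^\star$:*

**(i)** *(Optimal head takes all.) For all $t>0$ we have $\mu_i^h<\mu_i^\star$, $\omega_i^h<\omega_i^\star$ and $\omega_i^h\le2\omega_0$. For $t\ge\alpha\min_jT_{0,j}$ we have $\mu_i^h\le\mu_i^\star e^{-c\sqrt{d_e}}$.*

**(ii)** *(Emergence.) If $t\le(1-\alpha)T_{0,i}$, then $\omega_i^\star\le\omega_0/\alpha$ and $\mathcal L_i\ge(1-C\zeta)\lambda_id_i/d$. If $t\ge(1+\alpha)T_{0,i}$, then $\omega_i^\star\ge\sqrt{\alpha/d_i}$ and $\mathcal L_i\le(1+C\zeta)\mathcal L_i^\star$.*

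**(iii)** *(Convergence.) For all $t\ge(1+\alpha)T_{0,i}$,*

$$\Big|\frac{\omega_i^\star}{d_i^{-1/2}}-1\Big|\le C\zeta,\qquad\Big|\frac{\mu_i^\star}{\sqrt{d_i}/(1+ed_i\phi_i/L)}-1\Big|\le C\zeta .$$

**Comparison with the Original Statement.** Chen et al. obtain accuracy $\delta$ after a time of order $\max_i\big(T_{0,i}+\lambda_i^{-1}\sqrt{d_e/d_i}\log(4/\delta)\big)$, and until time $\exp(O(\sqrt{d_e}))$. Part (iii) gives every $\delta\ge C\zeta$, and hence every fixed $\delta$ once $\iota$ is small. It needs neither the logarithmic term nor the upper limit.

Three conditions are explicit above that their statement leaves implicit. Their proof uses all three, and Appendix E shows that none can be dropped.

1. *The accuracy $\delta$ has a floor.* Their Appendix D.2.4 requires $\delta>2\tilde\iota_i$, a quantity much larger than $\zeta$.
2. *The last number in (3.4) is small.* Their Definition D.4 requires this. The rest of Assumption 3.5 follows from their Assumption D.1 and large $L$.
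3. *The third moments of $g$ vanish.* Their Appendix C.1.1 discards these moments. Finite fourth moments serve only to make the flow well posed.

## 4 Conclusion and Future Work

Task allocation follows from a law of large numbers in dimension $I$, a sign symmetry and elementary differential inequalities. We have not revisited the separate optimality results of Chen et al. Equations (3.3) remain exact when $H<I$ or when two tasks share a winner, and those cases are natural next steps.

## A Additional Notation and Roadmap

Put $\eta=1/L$ and $\tau=\sqrt d\,\omega_0$, so that $\zeta=\eta+\tau^2$. The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on the quantities listed in Theorem 3.6. The symbol $o(1)$ denotes a quantity that tends to zero with $\iota$, uniformly in time and in the remaining parameters. We always take $\iota$ small enough.

An orthogonal change of coordinates in parameter space preserves gradient flow, so we assume that $\Phi$ and $\Psi$ are identities. The subscript $(i)$ selects the rows of task $i$.

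Appendix B proves Lemmas 3.2 and 3.3, Appendix C proves Lemma 3.4, and Appendix D proves the theorem. Appendix E is not needed for the proof.

## B Simplification of the Gradient Flow

Suppose that $W_Y^h=0$, $U_X^h=0$ and $U_Y^h=\operatorname{diag}(\mu^h)$, with $W_X^h$ arbitrary. Then $r_i=\sum_h\mu_i^hp^h$ depends only on $(X,q)$. Averaging over $g$ and $\xi$ gives

$$\mathcal L_i=\frac{\lambda_i}d\,\mathbb E|q_{(i)}-X_{(i)}r_i|^2+\sigma^2\,\mathbb E|r_i|^2.\tag{B.1}$$

**Proof of Lemma 3.2.** The derivatives of softmax are bounded and $g$ has four moments. Hence $\mathcal L$ is $C^2$, and the flow is unique. At decomposable weights, the gradients in the combined matrices have the following form.

- Given $(X,q)$, the sample gradients in $U_X^h$ and $W_Y^h$ are homogeneous polynomials in $(g,\xi)$ of degrees one and three. Their expectations vanish.
- The $(i,j)$ entry of $B=\nabla_{U_Y^h}\mathcal L$ is $\mathbb E[(\hat y_q-y_q)_i(Yp^h)_j]$. For $j\ne i$, negate $X_{(j)}$, $q_{(j)}$ and the noise of task $j$. This preserves the law of the data, every $p^k$ and the first factor, and it negates the second factor. So $B$ is diagonal, with entries $\partial\mathcal L/\partial\mu_i^h$.
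- Formula (B.1) is unchanged when all the $W_X^k$ are conjugated by the same element of $\mathrm O(d_1)\times\dots\times\mathrm O(d_I)$. Hence $A=\nabla_{W_X^h}\mathcal L$ commutes with this group. It is therefore block diagonal, with blocks $d_i^{-1}(\partial\mathcal L/\partial\omega_i^h)\mathrm{Id}_{d_i}$.

By the chain rule, the blocks $K_Y,Q_Y,V_X$ have zero velocity at such weights, and

$$\partial_tK_X=\partial_tQ_X=-\frac d{2\sqrt{d_e}}K_XA,\qquad\partial_tV_Y=\partial_tO^\top=-\frac d2V_YB .$$

Now solve (3.1). Multiply the task-$i$ columns of $K_X(0)=Q_X(0)$ by $\sqrt{\omega_i^h(t)/\omega_i^h(0)}$. Multiply column $i$ of $V_Y(0)=O(0)^\top$ by $\sqrt{\mu_i^h(t)/\mu_i^h(0)}$, and keep the other blocks fixed. These weights are symmetric and decomposable, and they have the velocities just computed. By uniqueness, they are the flow. ∎

**Proof of Lemma 3.3.** Put $\rho_i=|q_{(i)}|/\sqrt{d_i}$ and write

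$$x_{l,(i)}=z_{li}\,q_{(i)}/|q_{(i)}|+x_{li}^\perp .$$

Given $q$, the $z_{li}$ are standard Gaussian numbers and the $x_{li}^\perp$ are standard Gaussian vectors in dimension $d_i-1$. All of them are independent. Head $h$ gives token $l$ the score $\langle\rho\odot\mathbf a^h,z_l\rangle$, so $p^h=p(\mathbf a^h)$ does not involve the $x_{li}^\perp$. Averaging over these vectors in (B.1) gives

$$\mathcal L_i=\frac{\lambda_id_i}d\Big(\mathbb E\Big[\rho_i-\sum_hm_i^h\psi_i(\mathbf a^h)\Big]^2+(d_i\phi_i-1)\,\mathbb E\Big|\sum_hm_i^hp(\mathbf a^h)\Big|^2\Big).$$

Expanding the squares gives (3.2). ∎

## C Approximation of the Loss

We use the following form of the inequality of Marcinkiewicz and Zygmund (1937). For $r\ge2$ and centered i.i.d. variables $F_1,\dots,F_n$,

$$\Big\|n^{-1}\sum_lF_l\Big\|_{L^r}\le C_r\,n^{-1/2}\|F_1\|_{L^r}.$$

**Proof of Lemma 3.4.** Let $M(w)=L^{-1}\sum_le^{\langle w,z_l\rangle}$ and $M_\infty(w)=e^{|w|^2/2}$. Then

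$$\psi_i(u)=\frac{\partial_iM}{M}(\rho\odot u),\qquad L\langle p(u),p(v)\rangle=\frac{M(\rho\odot(u+v))}{M(\rho\odot u)\,M(\rho\odot v)} .$$

Replacing $\rho$ by $\mathbf 1$ and $M$ by $M_\infty$ turns these expressions into $u_i$ and $e^{\langle u,v\rangle}$. We justify this replacement by the delta method.

For a random variable $F$ and a bounded number $x$, write $F\simeq x$ if

$$\mathbb EF=x+O(\eta)\qquad\text{and}\qquad\|F-x\|_{L^r}=O(\sqrt\eta)$$

for each fixed $r$ and all large $L$. By Hölder's inequality, this relation is preserved under sums and products. It is also preserved under reciprocals when $x\ge1$ and $1/F$ has bounded moments, because

$$\frac1F-\frac1x=-\frac{F-x}{x^2}+\frac{(F-x)^2}{x^2F}.$$

The next three facts hold uniformly for $w\in[-4,4]^I$ and multi-indices $|\beta|\le4$. They use that $\mathbb Ee^{C\rho_j^2}=(1-2C/d_j)^{-d_j/2}=O(1)$ for fixed $C$ and large $L$.

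1. **$\rho_j\simeq1$.** The variable $\rho_j^2$ is an average of $d_j\asymp L$ squared Gaussians, so $\rho_j^2\simeq1$. Now use $|\rho_j-1|\le|\rho_j^2-1|$ and $2(\rho_j-1)=(\rho_j^2-1)-(\rho_j-1)^2$.

2. **$\partial^\beta M(\rho\odot w)\simeq\partial^\beta M_\infty(w)$.** Given $\rho$, the left side is an average of $L$ i.i.d. variables with mean $\partial^\beta M_\infty(\rho\odot w)$ and $L^r$ norm at most $Ce^{C|\rho|^2}$. Its deviation from this mean is therefore $\simeq0$. By Taylor's formula, the mean equals $\partial^\beta M_\infty(w)$, plus a linear form in $\rho-\mathbf 1$, plus $O(|\rho-\mathbf 1|^2e^{C|\rho|^2})$. Apply fact 1.

3. **$1/M(\rho\odot w)\simeq1/M_\infty(w)$.** Jensen's inequality gives $1/M(\rho\odot w)\le\exp(-\langle\rho\odot w,L^{-1}\sum_lz_l\rangle)$, and the right side has bounded moments.

Take any derivative in $(u,v)$, of order at most three, of $\rho_i\psi_i(u)$, of $\psi_i(u)\psi_i(v)$ or of $L\langle p(u),p(v)\rangle$. It is a fixed polynomial in the variables of facts 1–3, with $w\in\{u,v,u+v\}$. Its expectation is thus within $O(\eta)$ of the same derivative of $u_i$, $u_iv_i$ or $e^{\langle u,v\rangle}$, respectively. Differentiation commutes with expectation because softmax has bounded derivatives. ∎

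Symmetry now improves these bounds near the origin.

**Corollary C.1.** *For $u,v\in[0,2]^I$,*

$$b_i(u)=u_i\big(1-\eta+O(\eta|u|^2)\big),\quad\partial_ib_i(u)=1-\eta+O(\eta|u|^2),\quad\partial_ib_j(u)=O(\eta u_iu_j)\ \ (j\ne i),\tag{C.1}$$

$$\Gamma_j(u,v)=u_jv_j+\kappa_je^{\langle u,v\rangle}+O\big(\eta(|u|^2+|v|^2)\big),\tag{C.2}$$

$$\partial_{u_i}\Gamma_j(u,v)=\big(\mathbf 1_{i=j}+\kappa_je^{\langle u,v\rangle}\big)v_i+O\big(\eta(u_i+v_i)\big).\tag{C.3}$$

*In particular $\Gamma_j\ge\kappa_j-C\eta\ge\kappa_j/2$. If every $\mathbf a^k$ lies in $[0,2]^I$ and $N_j=\sum_km_j^k$, then*

$$\partial_iR_j(\mathbf a^h)\le\mathbf 1_{i=j}\big(1-\eta+C\eta|\mathbf a^h|^2\big)+a_i^h\big[C\eta(a_j^h+N_j)-c\,m_j^h\big].\tag{C.4}$$

*Proof.* Negating one coordinate of every $z_l$ preserves their law. Hence $b_i$ is odd in $u_i$ and even in each other coordinate. Likewise, $\Gamma_j$ is unchanged when a pair $(u_i,v_i)$ is negated.

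At the origin the attention is uniform. So $\partial_ib_i(0)=1-\eta$, the expected empirical variance of the $z_{li}$, and $\Gamma_j(0,0)=\eta+(\kappa_j-\eta)=\kappa_j$.

It follows that $b_i(u)-(1-\eta)u_i$ has zero gradient and zero Hessian at the origin. Its third derivatives are $O(\eta)$. This gives the second estimate in (C.1), and integration in $u_i$ gives the first. For $j\ne i$, the function $\partial_ib_j$ is odd in both $u_i$ and $u_j$, and $\partial_i^2\partial_jb_j=O(\eta)$. This gives the third.

The error in (C.3) vanishes when $u_i=v_i=0$, and its gradient is $O(\eta)$. This proves (C.3). Integrating (C.3) and its counterpart in $v$ from the origin gives (C.2).

Finally, (C.3) implies $\partial_{u_i}\Gamma_j(u,v)\ge cv_i-C\eta u_i$. Therefore

$$\sum_km_j^k\,\partial_{u_i}\Gamma_j(\mathbf a^h,\mathbf a^k)\ge a_i^h(cm_j^h-C\eta N_j),$$

and (C.4) follows from (C.1). ∎

## D Analysis of the Spectral Gradient Flow

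For a given task $i$, abbreviate

$$a=a_i^\star,\quad m=m_i^\star,\quad\mathbf a=\mathbf a^{h_i^\star},\quad\kappa=\kappa_i,\quad a_0=a(0)\asymp\tau,\quad m_0=m(0).$$

The time $T_{0,i}$ corresponds to $s_\star=\kappa/(\varepsilon a_0)$. The time variables of different tasks agree up to constant factors, so order estimates transfer between tasks. Condition (3.4) gives

$$\tau^3=o(m_0),\qquad m_0=o(\tau),\qquad\varepsilon\log(\tau/m_0)=o(1).\tag{D.1}$$

While the coordinates $a_j^k,m_j^k$ are bounded, so are their logarithmic derivatives. The solution of (3.3) then stays positive and can be continued.

### D.1 Warm-up Stage

**Lemma D.1.** *There are constants $\theta\in(0,\alpha/8]$ and $\gamma>0$ such that, with $t_1=\theta\min_jT_{0,j}$, the following holds for every task $i$ and each of its losers $h$.*

- *On $(0,2t_1]$, all coordinates are $O(\tau)$, and $a'>0$, $m\ge m_0$, $m_i^h<m$ and $a_i^h<a\le2a_0$.*
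- *On $[t_1,2t_1]$, we have $m\ge c\tau$, $a_i^h\le(1-3\gamma)a$ and $m_i^h\le\tau e^{-c/\varepsilon}$.*

*Proof.* Let $s_1\asymp\theta/(\varepsilon\tau)$ be the value of $s$ at time $t_1$.

**All weights stay small.** Suppose that no $a_j^k$ has yet exceeded twice its initial value. By (C.1) and $\Gamma_i\ge\kappa/2$, every head satisfies $(\log m_i^k)'\le2a_0-\kappa m_i^k/2$. So $m_i^k\le4a_0/\kappa$, and all coordinates are $O(\tau)$. For $|u|=O(\tau)$, Corollary C.1 then gives

$$R_i(u)=(1-\eta)u_i-\kappa N_i+O(\tau^3),\qquad\partial_jR_i(u)=(1-\eta)\mathbf 1_{i=j}+O(\tau^2).\tag{D.2}$$

Consequently, for every head $k$,

$$(\log a_i^k)'=\varepsilon\big[(1-\eta)m_i^k+O(\tau^3)\big].\tag{D.3}$$

For $s\le2s_1$ this yields $|\log(a_i^k/a_0)|\le C\varepsilon\tau s\le C'\theta$, with $C'$ independent of $\theta$. Fix $\theta\le\alpha/8$ so that $C'\theta<\log2$. By continuity, these estimates hold on all of $[0,2t_1]$, and $a_0/2\le a_i^k\le2a_0$ there.

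All heads start from the same vector, so $|\mathbf a-\mathbf a^h|=O(\varepsilon\tau^2s)$. The mean value theorem and the second estimate in (D.2) give

$$\big(\log(m/m_i^h)\big)'=R_i(\mathbf a)-R_i(\mathbf a^h)=(1-\eta)(a-a_i^h)+O(\varepsilon\tau^4s).\tag{D.4}$$

**The lead grows.** Consider the longest initial part of $[0,2s_1]$ on which every loser satisfies $m_i^h\le(1-c_1/2)m$. There $N_i\le Hm$, so (D.2) gives

$$(\log m)'\ge a_0/3-\kappa Hm .$$

Thus $(\log m)'\ge a_0/6$ whenever $m\le a_0/(6\kappa H)$. It follows that $m\ge m_0$ throughout, and that $m\ge a_0/(6\kappa H)$ from the time

$$s_0=\frac6{a_0}\log\frac{a_0}{6\kappa Hm_0}$$

onward. By (D.1), $s_0=o(s_1)$ and $\tau^2s_0=O(\tau\log(1/\tau))=o(1)$.

Since $\tau^3=o(m)$, equation (D.3) gives $a'>0$ and $(\log(a/a_i^h))'\ge c\varepsilon m$. Hence $a>a_i^h$ for $s>0$, and $a-a_i^h\ge c\varepsilon\tau^2(s-s_0)_+$. Integrate (D.4), and bound the error term using $s^2\le2s_0^2+2(s-s_0)_+^2$. The result is

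$$\log\frac m{m_i^h}\ \ge\ \log\frac1{1-c_1}-o(1)+c\,\varepsilon\tau^2(s-s_0)_+^2 .\tag{D.5}$$

This strictly improves the inequality that defines the interval, so the interval is all of $[0,2s_1]$. For $s\ge s_1$ we have $s-s_0\ge c/(\varepsilon\tau)$. Therefore $m\ge c\tau$, $a-a_i^h\ge c\tau$ and $\log(m/m_i^h)\ge c/\varepsilon$, which gives the remaining claims. ∎

### D.2 Growing Stage

With $D$ and $f$ as in (3.5), put $\pi=mD(a)/a$. Call a state *separated* if, for every task and each of its losers,

$$a_0\le a\le2,\qquad C_0^{-1}\le\pi\le C_0,\qquad a_i^h\le2a_0,\qquad m_i^h\le\eta\tau .$$

Since $1/\varepsilon\ge\sqrt d$, we have $e^{-c/\varepsilon}=o(\eta)$. By Lemma D.1, we can therefore fix $C_0\ge2$ so that the state is separated throughout $[t_1,2t_1]$.

Let $n=\sum_j\sum_{k\ne h_j^\star}m_j^k$ be the total output weight of all losers.

**Lemma D.2.** *In a separated state, for every task $i$ and each of its losers $h$,*

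$$\pi'=a\pi\big[1-\pi+O(\zeta)\big]+O(|a'|/a),\tag{D.6}$$

$$a'=\varepsilon a^2\big[f(a)+O(\zeta+|\pi-1|)\big],\tag{D.7}$$

$$(\log m_i^h)'\le(1+C\eta)a_i^h-(\kappa-C\eta)m,\qquad(\log a_i^h)'\le C\varepsilon n.\tag{D.8}$$

*Proof.* We have $m\asymp a$ and $n=O(\eta\tau)=O(\eta a)$. The winners are distinct, so $h_i^\star$ loses every other task and $|\mathbf a|^2=a^2+O(\tau^2)$. By (C.1) and (C.2),

$$(\log m)'=a-mD(a)+O(\zeta a)=a\big[1-\pi+O(\zeta)\big].$$

Also $(\log(D(a)/a))'=O(|a'|/a)$. This proves (D.6).

For $j\ne i$, estimates (C.1) and (C.3) give $\partial_iR_j(\mathbf a)=O(\max_ka_i^k)=O(m)$. In (3.3) this term is multiplied by $m_j^{h_i^\star}\le n$. Evaluating the term $j=i$ by the same estimates, we find

$$(\log a)'=\varepsilon m\big[1-ma(1+\kappa e^{a^2})+O(\zeta)\big].$$

Substituting $m=\pi a/D(a)$ gives (D.7).

For the first bound in (D.8), drop all kernel terms of $R_i(\mathbf a^h)$ except that of the winner. This is allowed because $\Gamma_i>0$.

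For the second bound, consider the term $j$ in (3.3). If $h$ wins task $j$, then $j\ne i$ and $a_j^h+N_j=O(m_j^h)$, so the term is nonpositive by (C.4). Otherwise $m_j^h\le n$ and $\partial_iR_j=O(1)$. ∎

**Lemma D.3.** *The state is separated for all $t\ge t_1$. Let $a_1$ be the value of $a$ at time $2t_1$. For all $t\ge2t_1$, every task and each of its losers satisfy*

$$\pi=1+o(1),\qquad a_i^h<a_1\le a,\qquad m_i^h\le\tau e^{-c/\varepsilon}.$$

*Proof.* Let $\bar t\ge2t_1$ be the end of the longest interval, starting at $t_1$, on which the state is separated. We work up to time $\bar t$.

**The winners.** By (D.7), $|a'|/a=O(\varepsilon a)$. Hence $\pi'=a\pi[1-\pi+O(\zeta+\varepsilon)]$. Since $a\pi\ge c\tau$,

$$|\pi-1|\le C(\zeta+\varepsilon)+Ce^{-c\tau(s-s_1)} .$$

For $s\ge2s_1$ the right side is $o(1)$, because $\tau s_1\asymp1/\varepsilon$. From then on,

$$a'=\varepsilon a^2[f(a)+o(1)].\tag{D.9}$$

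So $a'>0$ when $a\le1/2$, and $a'<0$ when $a\ge3/2$. It follows that $a_1\le a\le3/2$.

Next, $D(a)/\kappa\le1+Ca^2$. The convex function $1/a+Ca$ is largest on $[a_1,2]$ at $a_1$, since $a_1=o(1)$. Therefore

$$\kappa m\ge\frac{\pi}{1/a+Ca}\ge(1-o(1))\,a_1 .$$

**The losers.** At time $2t_1$ we have $a_i^h\le(1-3\gamma)a_1$. As long as $a_i^h\le(1-2\gamma)a_1$ holds for the losers of all tasks, (D.8) gives $(\log m_i^h)'\le-\gamma a_1$. Thus

$$m_i^h\le\tau e^{-c/\varepsilon}e^{-\gamma a_1(s-2s_1)},\qquad\int_{2s_1}^sn=O(e^{-c/\varepsilon}).$$

The second bound in (D.8) now gives $a_i^h\le(1+o(1))(1-3\gamma)a_1$. So the condition $a_i^h\le(1-2\gamma)a_1$ persists until $\bar t$.

If $\bar t$ were finite, all the inequalities that define a separated state would be strict at $\bar t$, since $a_0<a_1\le2a_0$. Hence $\bar t=\infty$. ∎

### D.3 Emergence and Convergence

**Proof of Theorem 3.6.** Part (i) follows from Lemmas D.1 and D.3, because $m\ge c\tau$ after time $t_1$.

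**The plateau.** Work until $a$ first reaches $2a_0/\alpha$. On this interval $|\mathbf a|=O(\tau)$, and $a'>0$ by Lemma D.1 and (D.9). Estimates (C.1) and (C.2) give

$$b_i(\mathbf a)\le a,\qquad\Gamma_i(\mathbf a,\mathbf a)\ge\kappa(1+|\mathbf a|^2)-C\eta|\mathbf a|^2\ge\kappa .$$

Hence $(\log(m/a))'<a-\kappa m$, and the initial inequality $\kappa m<a$ persists. By (C.4) with $h=h_i^\star$,

$$(\log a)'\le\varepsilon\Big[m(1-\eta+C\eta\tau^2)+C\eta\,a\sum_jm_j^h(a_j^h+N_j)\Big].$$

The last term in the brackets is $O(\eta\tau^3)$ before time $2t_1$. Afterwards it is $O(\eta\tau m)$, because $a=O(m)$ and every $m_j^h$ is $O(\tau)$. In both cases it is $o(\eta m)$, so the term $-\eta m$ absorbs all the errors. Thus $a'\le\varepsilon am\le\varepsilon a^2/\kappa$, which integrates to

$$1/a\ge(1-s/s_\star)/a_0 .$$

For $s\le(1-\alpha)s_\star$ this gives $a\le a_0/\alpha$. All the $m_i^k$ and $b_i(\mathbf a^k)$ are then $O(\tau)$, so (3.2) gives $\mathcal L_i\ge(1-C\tau^2)\lambda_id_i/d$. This proves the first half of (ii).

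**The escape.** Choose a constant $a_\dagger\in(0,1/2)$ such that $f\ge(1-\alpha/10)/\kappa$ on $[0,a_\dagger]$. For $s\ge2s_1$ and $a\le a_\dagger$, equation (D.9) gives

$$(1/a)'\le-\varepsilon(1-\alpha/5)/\kappa .$$

So $a$ reaches $a_\dagger$ no later than

$$2s_1+\frac{s_\star}{1-\alpha/5}\le\Big(2\theta+1+\frac\alpha4\Big)s_\star\le\Big(1+\frac\alpha2\Big)s_\star=:s_2,$$

and it never falls below $a_\dagger$ again.

**The limit.** For $s\ge s_2$ let $\Delta=\max\{|a-1|,\,C_1|\pi-1|\}$, where $C_1$ is a large constant. Note that $f(a)/(1-a)\asymp1$ on $[0,2]$. Suppose that $\Delta\ge C_1^2\zeta$.

- If $\Delta=|a-1|$, the error in (D.7) is $O(\Delta/C_1)$. Hence $|a-1|'\le-c\varepsilon|a-1|$.
- If $\Delta=C_1|\pi-1|$, then $\zeta\le|\pi-1|/C_1$ and $|a'|/a=O(\varepsilon\Delta)=o(|\pi-1|)$. Hence (D.6) gives $|\pi-1|'\le-c|\pi-1|$.

The upper right derivative of $\Delta$ is therefore at most $-c\varepsilon\Delta$ whenever $\Delta\ge C_1^2\zeta$. It follows that

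$$\Delta\le\max\{C_1^2\zeta,\ Ce^{-c\varepsilon(s-s_2)}\}.$$

For $s\ge(1+\alpha)s_\star$, the second entry is at most $Ce^{-c/\tau}\le\zeta$. Thus

$$a=1+O(\zeta),\qquad m=\frac{\pi a}{D(a)}=\frac{1+O(\zeta)}{1+e\kappa},$$

which is (iii). In particular $a\ge\sqrt\alpha$, and (3.2) gives

$$\mathcal L_i=\frac{\lambda_id_i}d\big(1-2ma+m^2D(a)+O(\zeta)\big)=(1+O(\zeta))\,\mathcal L_i^\star .$$

This proves the second half of (ii). ∎

## E Necessity of the Three Explicit Conditions

**A floor on $\delta$.** Take $I=H=2$, $\tau=L^{-1/3}$ and $\delta=1/L$. The waiting time in the original statement is then $O(T_{0,1})$. Let $h=h_1^\star$. In a separated state, (C.1) and (C.3) give $(\log a_2^h)'=O(\varepsilon\tau)$. So $a_2^h\ge c\tau$ up to any fixed multiple of $T_{0,1}$, and task 1 has $|\mathbf a|^2\ge a^2+c\tau^2$.

Suppose both errors in (iii) were $O(\delta)$ on a unit interval of $s$ in this range. Then (C.1) and (C.2) would give $(\log m)'\le O(\delta+\eta)-c\tau^2$. So $m$ would move by much more than $\delta$, a contradiction.

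**The logarithmic condition.** Take $I=H=1$, $\tau=e^{-d_e}$ and $m_0=\tau^2$. The first four numbers in (3.4) are small. While $a\le2a_0$, equation (D.3) holds and $(\log m)'\le2a_0$. For $s\le2s_\star$ this gives $m\le\tau^2e^{4\kappa/\varepsilon}=o(\tau)$, and hence $a=(1+o(1))a_0$. So nothing has emerged by time $2T_{0,1}$.

**Third moments.** Take $I=H=1$. At $W_X=0$, $W_Y=0$ and $U_X=0$, direct differentiation gives

$$\nabla_{W_Y}\mathcal L=-\mu(1-\eta)\,d^{-3/2}\,\mathbb E[|g|^2g^\top].$$

For a skewed $g$ this can be nonzero, and it then stays nonzero for small $\omega_0$. If $K_Y=0$, the velocity of $W_Y$ is a nonzero multiple of this gradient. The flow then leaves the decomposable weights at once.
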